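# The meta-modal logic of similarity in one atom is $\Pi^1_2$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burrieza, Soler-Toscano and Yuste-Ginel added to the basic modal language a modality $[b]$ for a given bisimulation, refinement or simulation between two Kripke models. We study their language when the relation is the *largest* of its kind, relative to a finite non-empty set of atoms. Our main result is that validity for the largest simulation is $\Pi^1_2$-complete. One atom suffices, although the language has no fixpoints, nominals or universal modality. Finite satisfiability is also undecidable. Both lower bounds carry over to Hennessy–Milner logic with two actions and a modality for the simulation preorder. For the largest refinement and the largest bisimulation, in contrast, one additional axiom scheme gives a sound and complete calculus, and both logics are decidable.

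## 1 Introduction

The model theory of modal logic compares structures by relations that match their transitions. A bisimulation matches them in both directions, while simulations and refinements each keep one direction. Usually the question is whether *some* such relation links two states, so the object of interest is the largest one. The largest bisimulation is called bisimilarity, and the largest simulation is called similarity.

Meta-modal logic, as proposed in [1], brings these notions into the object language. A model consists of two Kripke models and a relation $Z$ between them, and $[b]$ is the box of $Z$. In [1] the defining conditions of bisimulations are shown to be modally definable, and the logic of an arbitrary bisimulation is axiomatised and proved PSPACE-complete. That paper ends by proposing the study of bisimilarity. Maximality is not a first-order condition, so there is no general reason to expect an axiomatisation.

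We settle axiomatisability for all three relations, in the language of [1], when atomic harmony concerns a finite non-empty set $\Phi$ of atoms.

| $Z$ is the largest | Conditions besides harmony | Valid formulas |
|---|---|---|
| bisimulation | forth and back | axiomatised, decidable |
| refinement | back | axiomatised, decidable |
| simulation | forth | $\Pi^1_2$-complete |

The last line is the main result (Theorem 2). The logic of an arbitrary simulation is recursively enumerable, because its semantics is first-order. Maximality alone takes it to the second level of the analytical hierarchy. It therefore has no recursive axiomatisation, even with recursive $\omega$-rules, which only generate $\Pi^1_1$ sets.

The proof uses failures of simulation as a source of structure. The formula $[b]\neg B$ says that no $B$-state simulates the current state, and each such failure has a well-founded explanation. We arrange for these explanations to produce the steps of a computation, to ensure that each step has an unambiguous output, and to compare ordinals attached to the outputs.

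Section 2 fixes notation, and Section 3 presents the logics and two calculi. Section 4 proves completeness. Section 5, which does not depend on Section 4, proves the main theorem. Section 6 transfers it to transition systems. Sections 7 and 8 discuss related work and remaining questions.

## 2 Background

Fix a denumerable set $\mathsf{At}$ of atoms and a set $\Phi\subseteq\mathsf{At}$. **Except in Proposition 1, $\Phi$ is finite and non-empty.** The *label* of a point in a Kripke model is the set of atoms of $\Phi$ true at it. We identify a label with the conjunction of $\Phi$-literals describing it.

**Definition 1 (Matching relations).** Let $\mathcal M=(W,R,V)$ and $\mathcal M'=(W',R',V')$ be Kripke models, and let $Z\subseteq W\times W'$ relate only points with equal labels. Then $Z$ is:

- a *simulation* if $xZy$ and $xRx'$ imply $x'Zy'$ for some $y'$ with $yR'y'$ (**forth**);
- a *refinement* if $xZy$ and $yR'y'$ imply $x'Zy'$ for some $x'$ with $xRx'$ (**back**);
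- a *bisimulation* if it is both.

We allow $Z$ to be empty. Each class is closed under unions and so has a largest member. We write $x\preceq y$, and say that $y$ *simulates* $x$, if some simulation relates $x$ to $y$. This is a preorder on pointed models. The largest refinement relates $x$ to $y$ exactly when $y\preceq x$.

The *rank* $\mathrm{rk}(x)$ is $\infty$ if an infinite path starts at $x$. Otherwise it is the ordinal $\sup\{\mathrm{rk}(x')+1: xRx'\}$. We put $\infty$ above all ordinals, and "infinite rank" means rank at least $\omega$. Over finitely many atoms there are finitely many bisimilarity classes of each finite rank, each represented by a finite tree.

We need two standard facts.

**Lemma 1.**

1. One can assign an ordinal $\rho(x,y)$ to each pair with $x\not\preceq y$, and a successor $f(x,y)$ of $x$ to each such pair with equal labels, so that every successor $y'$ of $y$ satisfies
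$$f(x,y)\not\preceq y'\quad\text{and}\quad\rho(f(x,y),y')<\rho(x,y).$$
2. If $x\preceq y$, then $\mathrm{rk}(x)\le\mathrm{rk}(y)$. The converse holds if $x$, $y$ and all their descendants have the same label.

*Proof.* (1) Start from all pairs and delete those with different labels. At each further ordinal stage, delete the pairs at which forth fails. What remains is $\preceq$. Let $\rho$ be the stage of deletion, and let $f$ choose a successor witnessing the failure.

(2) The first assertion follows by induction on $\mathrm{rk}(y)$. For the second, the relation $\mathrm{rk}(x)\le\mathrm{rk}(y)$ satisfies forth. ∎

## 3 A modal logic for maximal relations

### 3.1 Syntax

The language $\mathcal L_{\Box[b]}$ of [1] is
$$A::=p\mid\bot\mid(A\to A)\mid\Box A\mid[b]A\qquad(p\in\mathsf{At}).$$
The duals of $\Box$ and $[b]$ are $\Diamond$ and $\langle b\rangle$.

### 3.2 Semantics

**Definition 2 (Models and truth).** A *model* is a triple $(\mathcal M,\mathcal M',Z)$ with $Z\subseteq W\times W'$. Points of $\mathcal M$ are *left* points, and points of $\mathcal M'$ are *right* points. Atoms, connectives and $\Box$ are evaluated within each side. A left point $x$ satisfies $[b]A$ if every right point $y$ with $xZy$ satisfies $A$. Every right point satisfies $[b]A$.

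A *similarity model* is one in which $Z$ is the largest simulation. *Bisimilarity models* and *largest-refinement models* are defined likewise. A formula is satisfiable in a class if it holds at some point of a model in the class, and valid if its negation is not satisfiable.

### 3.3 Some basic model theory

The first proposition explains why we take $\Phi$ finite. With infinitely many observed atoms, a formula cannot detect maximality.

**Proposition 1.** If $\Phi$ is infinite, every formula satisfiable with $Z$ a simulation is satisfiable in a similarity model.

*Proof.* Take a countable model of $A$ in which $Z$ is a simulation, and make all atoms outside $A$ false. Give each left point $x$ its own atom $q_x\in\Phi$ outside $A$, and make it true at $x$.

Add each pair $(x,y)\in Z$ as a new right point. It satisfies $q_x$ and the atoms true at $y$. Its successors are those of $y$, together with all $(x',y')\in Z$ such that $xRx'$ and $yR'y'$. The right points simulating $x$ are now exactly the pairs $(x,y)$. Since $(x,y)$ is bisimilar to $y$ over the atoms of $A$, the truth of $A$ is preserved. ∎

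**Proposition 2.** Satisfiability in similarity models is in $\Sigma^1_2$.

*Proof.* A simulation $Z$ is the largest one exactly when there is a well-founded relation $<$ on $W\times W'$ with the following property. For each $(x,y)\notin Z$ with equal labels, some successor $x'$ of $x$ satisfies $(x',y')\notin Z$ and $(x',y')<(x,y)$ for all successors $y'$ of $y$. Necessity is Lemma 1(1), and sufficiency follows by induction on $<$.

Apart from well-foundedness, these conditions and the truth of a given formula are first-order. Well-foundedness passes to substructures, so a countable model suffices by Löwenheim–Skolem. The existence of a countable structure satisfying an arithmetical condition and a well-foundedness condition is $\Sigma^1_2$. ∎

### 3.4 Axiom systems

For a finite labelled tree $t$ with root label $l$ and immediate subtrees $t_1,\dots,t_n$, put
$$\sigma_t=l\wedge\bigwedge_i\Diamond\sigma_{t_i},\qquad
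\chi_t=l\wedge\bigwedge_i\Diamond\chi_{t_i}\wedge\Box\bigvee_i\chi_{t_i}.$$
A point satisfies $\sigma_t$ exactly when it simulates $t$, and $\chi_t$ exactly when it is bisimilar to $t$.

Both calculi have the propositional tautologies, modus ponens, and the K axiom and necessitation rule for each box. They also have these schemes from [1]:

- **(BACK)** $\langle b\rangle\Diamond A\to\Diamond\langle b\rangle A$;
- **(HARM)** $l\to[b]l$, for each $\Phi$-literal $l$;
- **(NTS)** $[b][b]\bot$.

The calculus $\mathsf L_{\rm ref}$ adds, for all $i,j\ge0$ and all finite trees $t$:

- **(MAX-R)** $\Diamond^i\langle b\rangle(\chi_t\wedge A)\to\Box^j(\sigma_t\to\langle b\rangle A)$.

The calculus $\mathsf L_{\rm bis}$ instead adds the forth scheme of [1] and its own maximality scheme:

- **(FORTH)** $\langle b\rangle A\wedge\Diamond[b]B\to\langle b\rangle(A\wedge\Diamond B)$;
- **(MAX-B)** $\Diamond^i\langle b\rangle(\chi_t\wedge A)\to\Box^j(\chi_t\to\langle b\rangle A)$.

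The new schemes require maximality only at right points of finite rank.

## 4 Soundness and completeness

**Theorem 1.** Let $\Phi$ be finite and non-empty. The theorems of $\mathsf L_{\rm ref}$ are exactly the formulas valid in largest-refinement models. Those of $\mathsf L_{\rm bis}$ are exactly the formulas valid in bisimilarity models. Both logics have the finite model property and are decidable.

For soundness, only the maximality schemes need comment. Their antecedent supplies a right point that is bisimilar to $t$ and satisfies $A$. The largest refinement links every left $\sigma_t$-point to it, and the largest bisimulation links every left $\chi_t$-point to it.

For completeness, fix a consistent formula $A$ and a maximal consistent set $\Gamma$ containing it. We treat the two calculi together.

Let $R$ and $Z$ be the canonical relations. Since BACK and FORTH are Sahlqvist schemes, they are canonical [2]. With HARM, this makes $Z$ a refinement, and a bisimulation in the case of $\mathsf L_{\rm bis}$.

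Let $W$ consist of $\Gamma$ and its $R$-descendants, and let $W'$ consist of their $Z$-successors. The set $W'$, possibly empty, is closed under $R$ by back. Its members have no $Z$-successors by NTS. Hence truth in this two-sided structure agrees with membership.

**Lemma 2.**

1. Every point of infinite rank in this structure has a successor of infinite rank.
2. Let $x\in W$, and let $y\in W'$ have finite rank. If $y\preceq x$ (for $\mathsf L_{\rm ref}$), or $y$ is bisimilar to $x$ (for $\mathsf L_{\rm bis}$), then $xZy$.

*Proof.* (1) For such a point $z$, every finite subset of $\{B:\Box B\in z\}\cup\{\Diamond^n\top:n\in\mathbb N\}$ is consistent.

(2) Choose a finite tree $t$ bisimilar to $y$. For each $B\in y$, we have $\Diamond^i\langle b\rangle(\chi_t\wedge B)\in\Gamma$ for some $i$. The maximality scheme gives $\langle b\rangle B\in x$. ∎

**Selection.** Let $d$ be the nesting depth of $\Box$ in $A$. For each point $z$ and each $i\ge0$, choose a finite set $\mathrm{Sel}_i(z)$ consisting of the following successors.

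- If $z$ has finite rank, take one from each class of successors under bisimilarity over $\Phi$ and the atoms of $A$. Otherwise take one successor of infinite rank.
- If $i<d$, also take a successor refuting $B$ for each subformula $\Box B$ of $A$ false at $z$.

We build finite sets $L_i$ of paths of length $i$ from $\Gamma$. Write $\bar\xi$ for the last point of a path $\xi$. We also build finite sets $L'_i$ of pairs $(\xi,y)$ with $\xi\in L_i$ and $\bar\xi Zy$. Start with $L_0=\{\Gamma\}$ and $L'_0=\emptyset$. Stage $i$ has four steps.

1. If $i\le d$, then for each $\xi\in L_i$ and each subformula $[b]B$ of $A$ false at $\bar\xi$, add to $L'_i$ a pair $(\xi,y)$ with $y$ refuting $B$.
2. Put $\xi x'$ in $L_{i+1}$ whenever $\xi\in L_i$ and $x'\in\mathrm{Sel}_i(\bar\xi)$.
3. For $(\xi,y)\in L'_i$ and $y'\in\mathrm{Sel}_i(y)$, choose $x'$ by back. Put $\xi x'$ in $L_{i+1}$ and $(\xi x',y')$ in $L'_{i+1}$.
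4. For $\mathsf L_{\rm bis}$ only: for $(\xi,y)\in L'_i$ and $\xi x'\in L_{i+1}$, choose $y'$ by forth and put $(\xi x',y')$ in $L'_{i+1}$.

Let $h$ bound the finite ranks of the second components in $L'_0,\dots,L'_d$. For $\mathsf L_{\rm ref}$ it also bounds those at later levels, since beyond level $d$ a point of finite rank is selected only as a successor of another such point. Put $D=d+h+1$.

**The finite model.** On the left take $L_0\cup\dots\cup L_D$, with edges $\xi\to\xi x'$. On the right take $L'_0\cup\dots\cup L'_D$, with an edge $(\xi,y)\to(\xi x',y')$ whenever $yRy'$. Each node inherits the valuation of its *underlying point*, $\bar\xi$ or $y$.

For each $\eta\in L_D$, let $l$ be the label of $\bar\eta$ and choose a label $l'\ne l$. Add to both sides a cycle spelling $l^{n}l'$, with a different $n\ge1$ for each $\eta$. Give $\eta$, and each $(\eta,y)\in L'_D$, an edge to the first point of this cycle on its own side. To ensure non-emptiness, add to both sides one isolated cycle of the same form with a new length.

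Let $Z^*$ be the largest relation of the relevant kind between these two finite models. The pairs $(\xi,(\xi,y))$, together with the identity on the cycles, form a relation of that kind. Thus $\xi Z^*(\xi,y)$.

A node from which no infinite path starts does not reach level $D$. Its underlying point therefore has finite rank. By induction on that rank, the node is bisimilar to its underlying point over $\Phi$ and the atoms of $A$. Call such nodes *exact*.

**Lemma 3.** If $\xi\in L_i$, $i\le d$ and $\xi Z^*v$, then $v$ is a pair $(\zeta,y)$ with $\bar\xi Zy$. Moreover, either $\zeta=\xi$ or $v$ is exact.

*Proof.* For both calculi we have $v\preceq\xi$.

Suppose an infinite path starts at $v$. Then one with the same labels starts at $\xi$. For $\eta\in L_D$, let $w_\eta$ be the infinite word read along $\eta$ and then around its cycle. The path from $\xi$ spells the suffix at position $i$ of some $w_\eta$, where $\eta$ extends $\xi$.

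Different cycles have different least periods, so the path from $v$ ends in the cycle of the same $\eta$. It spells the suffix of $w_\eta$ at some position $j$. Here $j$ is the level of $v$ if $v$ is a pair, and $j>D$ otherwise. Because $l'\ne l$, the word $w_\eta$ is not periodic from position $D$, or from any earlier position. Hence $i=j$, and $v=(\xi,y)$ for some $y$.

Suppose instead that $v=(\zeta,y)$ is exact. For $\mathsf L_{\rm bis}$, the node $\xi$ is exact too, so $\bar\xi$ is bisimilar to $y$. For $\mathsf L_{\rm ref}$, the rank of $v$ is at most $h$, so simulating $v$ from $\xi$ uses only levels below $D$. Edges between these levels project to $R$-edges, so $y\preceq\bar\xi$. In either case Lemma 2(2) gives $\bar\xi Zy$. ∎

*Proof of Theorem 1.* We show by induction on a subformula $B$ of $A$ that a node of level $i$ agrees with its underlying point on $B$, provided $i$ plus the $\Box$-depth of $B$ is at most $d$. Atoms and connectives are immediate, the selected witnesses handle $\Box$, and $[b]$ is trivial on the right.

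Consider $[b]B$ at a left node $\xi$. If it fails at $\bar\xi$, step 1 supplies a $Z^*$-successor refuting $B$. If it holds at $\bar\xi$ and $\xi Z^*v$, Lemma 3 gives $v=(\zeta,y)$ with $y\models B$. Then $v\models B$, by the induction hypothesis if $\zeta=\xi$ and by exactness otherwise.

Thus every consistent formula has a finite model of the intended kind. The largest relations between finite models are computable, so enumerating proofs and finite models decides validity. ∎

## 5 Undecidability and complexity

For simulations the cycles of Section 4 cannot be hidden. A left point without successors is simulated by every right point with the same label, so $[b]$ can constrain the whole right model.

**Theorem 2 (Main theorem).** Let $\Phi$ be finite and non-empty. Satisfiability of $\mathcal L_{\Box[b]}$-formulas in similarity models is $\Sigma^1_2$-complete, and validity is $\Pi^1_2$-complete. Hardness holds for formulas whose atoms all lie in $\Phi$ and which do not nest $[b]$. It also holds if the two Kripke models are required to be equal.

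The upper bound is Proposition 2. We now prove hardness.

### 5.1 Machines and their words

A *machine* has finitely many states and $k\ge2$ counters. A transition $e$ specifies a source state, a target state, exactly which counters must be zero, and updates $\Delta_i(e)\in\{-1,0,1\}$. It never decrements a zero counter. Each transition has a *kind*, $0$ or $1$, and some transitions are designated as *printing*. An initial transition $e_0$ requires all counters to be zero.

A *step* is a pair $(e,\vec n)$ in which $\vec n\in\mathbb N^k$ passes the zero tests of $e$. A step $(e',\vec n')$ *follows* it if the source of $e'$ is the target of $e$ and $\vec n'=\vec n+\Delta(e)$. A *run* is an infinite sequence of steps, beginning with $(e_0,\vec0)$, in which each follows the preceding one.

A step $(e,\vec n)$ *links to* $(e',\vec n')$ if both transitions are printing, their kinds differ, and $n_2=n'_1$. A run is *well-founded* if there is no infinite sequence of its steps in which each links to the next.

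**Lemma 4.** Whether a machine has a well-founded run is $\Sigma^1_2$-hard.

*Proof.* Every $\Sigma^1_2$ set has the form
$$\{m:\exists X\in2^{\mathbb N}\ (U_m^X\text{ is well-founded})\},$$
where the tree $U_m^X\subseteq\mathbb N^{<\omega}$ is decidable uniformly in $m$ and the oracle $X$ [3].

Counter machines simulate Turing machines [4]. From $m$ we can therefore construct a machine that guesses and stores the bits of $X$ as needed, while deciding in turn which sequences $\tau^\frown j$ belong to $U_m^X$. For each that does, it takes a printing transition of kind $|\tau|\bmod2$, with the codes of $\tau$ and $\tau^\frown j$ in counters 1 and 2. The run has an infinite chain of links exactly when $U_m^X$ has an infinite branch. ∎

Fix a machine. We code its steps by words over a finite alphabet $\Sigma$. A *letter* $a$ consists of:

- a transition $e(a)$;
- a *stage* in $\{0,1,2^=,3^=,2^{\ne},3^{\ne}\}$, whose superscript, if present, is its *mode*;
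- an *age* $\mathrm{age}_i(a)\in\{-1,0,\dots,5\}$ for each counter $i$.

The *initial letter* $a_e$ has transition $e$ and stage $0$. Its age is $0$ for counters that $e$ requires to be zero, and $-1$ for the others. A letter is *final* if all its ages are $5$.

Write $a\rightsquigarrow a'$ if the transitions agree, the stage advances along
$$0\to1\to2^m\to3^m\to2^m\qquad(m\in\{=,\ne\}),$$
and each age increases by one, except that $5$ stays $5$ and $-1$ may stay $-1$. A word is *legal* if it begins with an initial letter and follows $\rightsquigarrow$. Positions are numbered from $0$.

A legal word containing a final letter *codes* the step $(e,\vec n)$, where $e$ is its transition and $n_i$ is the position at which counter $i$ has age $0$. Its $i$th age at position $j$ is then $j-n_i$, truncated to $[-1,5]$. Every step has two infinite codes, one for each mode, and they share their first two letters.

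The *sort* of a letter consists of the kind of its transition and the parity of its stage. Along a legal word the kind is constant and the parity alternates.

There are three *tests* $T$, each with a set $P_T$ of permitted pairs $(u,a)$ of letters.

- $\mathsf{next}$: the source of $e(u)$ is the target of $e(a)$, and for each $i$, if $\mathrm{age}_i(a)=3$ then $\mathrm{age}_i(u)=2-\Delta_i(e(a))$.
- $\mathsf{det}$: if $\mathrm{age}_2(a)=3$, then $\mathrm{age}_2(u)=4$ holds exactly when $u$ has mode $=$.
- $\mathsf{rank}$: if both transitions are printing and $\mathrm{age}_1(a)=3$, then $\mathrm{age}_2(u)\ne3$.

Their *shifts* $s_T$ are $-1$, $1$ and $0$, respectively.

**Lemma 5.** Let $a_0\dots a_J$ and $u_0\dots u_{J+s_T}$ be legal words ending in final letters and coding $(e,\vec n)$ and $(e',\vec n')$. Then $(u_{j+s_T},a_j)\in P_T$ for all $1\le j\le J$ exactly when:

- for $\mathsf{next}$, the step $(e',\vec n')$ follows $(e,\vec n)$;
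- for $\mathsf{det}$, the mode of the second word correctly states whether $n'_2=n_2$;
- for $\mathsf{rank}$, either $n'_2\ne n_1$ or one of the transitions is not printing.

*Proof.* Counter $i$ has age $3$ in the first word exactly at $j=n_i+3$, and $1\le j\le J$. For $0\le m\le4$, counter $i'$ has age $m$ at position $j+s_T$ of the second word exactly when $n'_{i'}=n_i+3+s_T-m$. Substitute the values in each test. ∎

### 5.2 The formula

Choose two distinct labels, *white* $\circ$ and *black* $\bullet$. For $\Phi=\{p\}$ they are $\neg p$ and $p$.

Let $\mathsf{form}$ be an additional symbol. Assign distinct numbers in $\{1,\dots,N\}$ to the letters, the sets of letters, and the pairs $(T,a)$ where $T$ is a test or $\mathsf{form}$. We identify these objects with their numbers. Define
$$\lambda_0=\circ\wedge\Box\bot,\qquad \lambda_{c+1}=\bullet\wedge\Diamond\top\wedge\Box\lambda_c,$$
$$\mathsf{dark}=\bigwedge_{j\le N}\Box^j\bullet,\qquad
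\mathsf{loop}=\mathsf{dark}\wedge\Diamond\top\wedge\Box\Diamond\top,$$
$$S_{T,a}=\circ\wedge\Diamond\circ\wedge\Diamond\lambda_{(T,a)},\qquad
C_Y=\circ\wedge\Diamond\circ\wedge\Diamond\lambda_Y.$$
A $\lambda_c$-point is bisimilar to a chain of $c$ black points followed by a white endpoint. These chains let us record finite information using only two labels.

For a letter $a$ and a test $T$, put
$$F(a)=\{u:\mathrm{sort}(u)\ne\mathrm{sort}(a),\text{ and }u,a\text{ are not both final}\},$$
$$Y(T,a)=\{u:\mathrm{sort}(u)\ne\mathrm{sort}(a),\text{ and }(u,a)\notin P_T\}.$$

Let $\theta$ be the conjunction of the following formulas, for all letters $a$, all $Y\subseteq\Sigma$ and all three tests $T$. The index $a'$ ranges over the letters with $a\rightsquigarrow a'$.

- **(θ1)** $(\mathsf{dark}\to\Box\mathsf{dark})\wedge(\mathsf{loop}\to\Box\mathsf{loop})$.
- **(θ2)** $S_{\mathsf{form},a}\to\Box\big(\mathsf{dark}\vee\lambda_{(\mathsf{form},a)}\vee\lambda_a\vee\bigvee_{a'}S_{\mathsf{form},a'}\big)$.
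- **(θ3)** $S_{T,a}\to\Box\big(\mathsf{dark}\vee\lambda_{(T,a)}\vee\lambda_a\vee\bigvee_{u\in F(a)}\lambda_u\vee\bigvee_{a'}(S_{T,a'}\vee C_{Y(T,a')})\big)$.
- **(θ4)** $S_{T,a}\to\bigwedge_{u\in F(a)}\Diamond\lambda_u\wedge\big(\bigvee_{a'}\Diamond S_{T,a'}\big)\wedge\bigwedge_{a'}(\Diamond S_{T,a'}\to\Diamond C_{Y(T,a')})$.
- **(θ5)** $S_{T,a}\to\Diamond\mathsf{loop}$. This conjunct is omitted when $T=\mathsf{rank}$ and $a$ is initial.
- **(θ6)** $C_Y\to\Diamond\mathsf{loop}\wedge\Diamond C_\Sigma\wedge\bigwedge_{u\in Y}\Diamond\lambda_u\wedge\Box\big(\mathsf{dark}\vee\lambda_Y\vee C_\Sigma\vee\bigvee_{u\in Y}\lambda_u\big)$.

A path of $S_{T,a}$-points will serve two purposes. It copies a left word whose letters have the same sorts as its own, and it tests left words whose letters have different sorts. The $C_Y$-points simulate the left points that fail the test.

For each transition $e$, let
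$$G_e=\circ\wedge\Diamond\lambda_{a_e}\wedge\bigwedge_{T\in\{\mathsf{form},\mathsf{next},\mathsf{det},\mathsf{rank}\}}\langle b\rangle S_{T,a_e}\ \wedge\bigwedge_{e'\text{ of the other kind}}[b]\neg S_{\mathsf{rank},a_{e'}}.$$
Let $u_0\dots u_5$ be a code of $(e_0,\vec0)$. Put $I_6=\top$ and $I_j=\Diamond(\circ\wedge\Diamond\lambda_{u_j}\wedge I_{j+1})$ for $j\le5$. Define
$$\mathsf{Root}=\circ\wedge I_0\wedge\Box\bigvee_eG_e\wedge\bigwedge_e[b]\neg S_{\mathsf{next},a_e}\wedge\Box\Box\bigwedge_e[b]\neg S_{\mathsf{det},a_e}.$$
The formula associated with the machine is
$$A=\Diamond(\circ\wedge\Box\bot\wedge[b]\theta)\wedge\Diamond(\bullet\wedge\Box\bot\wedge[b]\theta)\wedge\Diamond\mathsf{Root}.$$

Say that a point *shows* $c\ge1$ if some path from it continues with exactly $c$ black points and then a white point. If $x$ shows $c$ and $x\preceq y$, then $y$ shows $c$.

### 5.3 From runs to models

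**Lemma 6.** If the machine has a well-founded run, then $A$ holds in a similarity model with $\mathcal M=\mathcal M'$.

*Proof.* Assign ordinals $\alpha_s>N$ to the steps $s$ of the run so that $\alpha_s>\alpha_{s'}$ whenever $s$ links to $s'$. The Kripke model has the following points.

1. A chain $\ell_N\to\dots\to\ell_0$, with $\ell_0$ white and the others black.
2. A black point $\Omega$ whose only successor is itself.
3. A black point for each ordinal at most $\sup_s\alpha_s$, whose successors are the smaller ordinals.
4. For each step $s$, white *cells* forming the prefix tree of its two infinite codes. The first cell $o_s$ has one successor cell $x_s$, from which two infinite paths start. A cell with letter $a$ also has the successor $\ell_a$, and $o_s$ also has the successor $\alpha_s$.
5. For each $Y\subseteq\Sigma$, a white point $c_Y$ with successors $\Omega$, $c_\Sigma$, $\ell_Y$ and $\ell_u$ for $u\in Y$.
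6. For each cell $z$ with letter $a$, and each $T$ that is a test or $\mathsf{form}$, a white copy $z^T$. Its successors are:
   - the $T$-copies of the successor cells of $z$, and the points $\ell_a$ and $\ell_{(T,a)}$;
   - $\alpha_s$ if $z=o_s$ and $T=\mathsf{rank}$, and $\Omega$ otherwise;
   - if $T$ is a test, $\ell_u$ for each $u\in F(a)$, and $c_{Y(T,a')}$ for each letter $a'$ of a successor cell of $z$.
7. A white point $r$ whose successors are all the $o_s$, and a white point $w$ whose successors are $r$, $\ell_0$ and the ordinal $0$.

For $c\le N$, only $\ell_c$ satisfies $\lambda_c$. The $\mathsf{dark}$-points are $\Omega$ and the ordinals, and only $\Omega$ satisfies $\mathsf{loop}$. Only $c_Y$ satisfies $C_Y$, and the $S_{T,a}$-points are the $T$-copies of cells with letter $a$. Comparing the successor lists with (θ1)–(θ6) shows that $\theta$ holds everywhere.

We also have $r\models I_0$ and $z\preceq z^T$ for every cell $z$. To prove $w\models A$, it remains to check the three kinds of negative requirement.

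*Claim.* Let $T$ be a test and $s$ a step of the run. Let $x^0,x^1,\dots$ be a path in which $x^j$ is a cell with letter $u^j$ for each $j\ge1$. Suppose that, for both infinite codes $a_0a_1\dots$ of $s$ and all $j\ge1$, the sorts of $u^j$ and $a_j$ differ and $(u^j,a_j)\in P_T$. Then $x^0\not\preceq o_s^T$.

Suppose otherwise. By induction on $j$, each $x^j$ is simulated by the $T$-copy of a cell of $s$ at position $j$. Indeed, the other available white successors are points $c_{Y(T,a_j)}$, and these do not show $u^j$. For large $j$, both $u^j$ and $a_j$ are final. Then $u^j\notin F(a_j)\cup\{a_j\}$, so the copy does not show $u^j$ either. This proves the claim.

We apply it using Lemma 5.

- We have $r\not\preceq o_s^{\mathsf{next}}$. Follow a code of a step that follows $s$ in the run. The sorts differ in parity.
- We have $x_{s'}\not\preceq o_s^{\mathsf{det}}$. Follow the code of $s'$ whose mode correctly compares the second counters of $s'$ and $s$. Again the parities differ.
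- If the kinds of $s'$ and $s$ differ, then $o_{s'}\not\preceq o_s^{\mathsf{rank}}$. If $s'$ does not link to $s$, follow either code of $s'$. If it does, the successor $\alpha_{s'}$ of $o_{s'}$ has greater rank than every black successor of $o_s^{\mathsf{rank}}$, and Lemma 1(2) applies. ∎

### 5.4 From models to runs

Suppose $A$ holds in a similarity model, necessarily at a left point. Unravelling the left model preserves truth, so assume it is a tree. The first two conjuncts of $A$ make $\theta$ true at every white or black right point.

Call a point *all-black* if it and all its descendants are black. By (θ1), every right $\mathsf{dark}$-point is all-black. Every right $\mathsf{loop}$-point also has rank $\infty$, so it simulates every all-black point.

Fix a left point $r\models\mathsf{Root}$. Its successors are called *origins*. For each origin fix a transition $e$ such that it satisfies $G_e$. A *cell* is a point on a white path starting at an origin, and its *position* is its distance from that origin. Its *sort* consists of the kind of the origin's transition and the parity of its position.

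**Lemma 7 (Format).**

1. A cell shows at most one number. If it shows one, that number is a letter of the cell's sort, called *its letter*. An origin with transition $e$ has letter $a_e$.
2. Each black successor of a cell is all-black, or else the cell has a letter $u$ and that successor is simulated by every $\lambda_u$-point.
3. A right $C_Y$-point simulates every cell that has no letter or has a letter in $Y$.

*Proof.* Let $x$ be a cell. By $G_e$, (θ2) and induction on position, $x$ is simulated by an $S_{\mathsf{form},a}$-point $y$, with $a$ of the sort of $x$. Likewise, by (θ3) and (θ6), it is simulated by a point $y'$ satisfying some $S_{\mathsf{next},a'}$ or some $C_Y$.

The point $y$ can show only $a$ and $(\mathsf{form},a)$, and $y'$ cannot show the latter. Together with the conjunct $\Diamond\lambda_{a_e}$ of $G_e$, this proves (1).

A black successor of $x$ that is not all-black is simulated by a $\lambda_c$-successor of $y$, for some $c$. It reaches a white point, so $x$ shows $c$. Hence $c$ is the letter of $x$, which proves (2).

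For (3), the pairs described, together with $\preceq$, form a simulation. By (θ6), white successors are matched by a $C_\Sigma$-point. By (2), black successors are matched by a $\mathsf{loop}$-point or a $\lambda_u$-point. ∎

A *trace* is a finite path of cells, starting at an origin, all of which have letters. It is *complete* if its last letter is final. For a test $T$, a *$T$-track* is a right path $y_0,y_1,\dots$ together with a legal word $a_0a_1\dots$ such that $y_j\models S_{T,a_j}$. Every finite track can be extended, by (θ4).

For each origin $o$ with transition $e$ and each test $T$, fix an $S_{T,a_e}$-point $o^T$ simulating $o$. Using forth, assign to each path from $o$ a *$T$-image*: a path from $o^T$ that simulates it point by point. Make these choices recursively, so that images respect prefixes.

**Lemma 8 (Copying).** The $T$-image of a trace is a $T$-track with the same word. In particular, the word of a trace is legal, and a complete trace codes a step.

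*Proof.* Let the trace have letters $u_0,u_1,\dots$ and image $y_0,y_1,\dots$. We have $y_0\models S_{T,u_0}$. Suppose $y_j\models S_{T,u_j}$. By (θ3), the white point $y_{j+1}$ satisfies $S_{T,a}$ or $C_{Y(T,a)}$ for some $a$ with $u_j\rightsquigarrow a$.

It shows $u_{j+1}$, which has the sort of $a$. A $C_{Y(T,a)}$-point shows no letter of that sort, and an $S_{T,a}$-point shows none other than $a$. Hence $y_{j+1}\models S_{T,a}$ and $a=u_{j+1}$. ∎

We now use the function $f$ of Lemma 1 to extract traces. A *$T$-play* against an origin $o$ starts with $y_0=o^T$ and a left point $x^0$ as follows.

- For $\mathsf{next}$, $x^0=r$.
- For $\mathsf{det}$, $x^0$ is a cell at position 1 that has a letter.
- For $\mathsf{rank}$, $x^0$ is an origin whose kind differs from that of $o$, and $f(x^0,y_0)$ is required to be white.

In each case $\mathsf{Root}$ gives $x^0\not\preceq y_0$. The point $f(x^0,y_0)$ is white in the first two cases as well. All successors of $r$ are white. For $\mathsf{det}$, the black successors of $x^0$ are matched by successors of $y_0$, by Lemma 7(2), (θ4) and (θ5).

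In round $j\ge1$, set $x^j=f(x^{j-1},y_{j-1})$ and extend the track by any point $y_j$, with letter $a_j$. The play stops when $x^j$ has a final letter and $a_j$ is final.

**Lemma 9 (Extraction).** However the track is chosen, each $x^j$ with $j\ge1$ is a cell at position $j+s_T$. It has a letter $u^j$ with $(u^j,a_j)\in P_T$. The play stops after finitely many rounds.

*Proof.* Suppose $x^j$ is white. It is then a cell at position $j+s_T$. Its sort differs from that of $a_j$: in parity for $\mathsf{next}$ and $\mathsf{det}$, and in kind for $\mathsf{rank}$.

By Lemma 1, no successor of $y_{j-1}$ simulates $x^j$. By (θ4), one of them satisfies $C_{Y(T,a_j)}$. Lemma 7(3) now shows that $x^j$ has a letter $u^j\notin Y(T,a_j)$. Since the sorts differ, $(u^j,a_j)\in P_T$.

Also $x^j\not\preceq y_j$. If the play continues, then $u^j\in F(a_j)$. By Lemma 7(2), (θ4) and (θ5), every black successor of $x^j$ is simulated by a successor of $y_j$. Thus $x^{j+1}$ is white, and the induction continues.

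The ordinals $\rho(x^j,y_j)$ strictly decrease, so the play stops. ∎

The path from an origin to the last $x^j$ is a complete trace, which we call the *outcome*. Lemma 5 applies to its word and the word of the track. To play *against a complete trace*, use its image as the track, extending it arbitrarily if necessary. The track then codes the same step as that trace.

An origin may have many traces. The next lemma prevents it from using different values of counter 2 in different rank tests.

**Lemma 10 (Unambiguity).** All complete traces from the same origin code steps with the same value of counter 2.

*Proof.* Suppose $o$ has a complete trace, and fix the cell $x^0$ at position 1 of one such trace. All $\mathsf{det}$-plays from $x^0$ against $o$ have the same first move $x^1$. This is a cell at position 2, so all their outcomes have the same mode.

First let the track copy the left player. In round $j$, choose $y_0,\dots,y_j$ to be the image of
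$$o,x^0,x^1,\dots,x^{j-1}.$$
These points have letters, by the choice of $x^0$ and the preceding rounds, so Lemma 8 makes this a legitimate choice. Let the play stop in round $J$, with outcome $Q^*$. The word of the track is a prefix of the word of $Q^*$ and ends in a final letter. The two words therefore code the same step. By Lemma 5, the common mode is $=$.

Now let $Q$ be any complete trace from $o$. The outcome $Q'$ of playing from $x^0$ against $Q$ is a complete trace from $o$. Its mode is $=$, so it has the same value of counter 2 as $Q$.

Suppose $Q$ and $Q^*$ have the same points at positions $0,\dots,j$, where $j\le J$. Their images agree at these positions, so the two plays agree through round $j$. Hence $Q'$ and $Q^*$ have the same points at positions $0,\dots,j+1$.

Initially $Q$ and $Q^*$ share the origin. Repeatedly replacing $Q$ by $Q'$ therefore yields a trace having $Q^*$ as a prefix, without changing the value of counter 2. So $Q$ and $Q^*$ give that counter the same value. ∎

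**Lemma 11.** The machine has a well-founded run, each step of which is coded by a complete trace.

*Proof.* The formula $I_0$ supplies a complete trace coding $(e_0,\vec0)$. By Lemmas 5 and 9, a $\mathsf{next}$-play against a complete trace produces one coding a following step. Iteration gives a run. For each of its steps $s$, fix a complete trace $Q_s$ coding it, with origin $o_s$.

Suppose $s=(e,\vec n)$ links to $s'=(e',\vec n')$, and put $y=o_{s'}^{\mathsf{rank}}$. By $G_e$ we have $o_s\not\preceq y$. Let $z=f(o_s,y)$.

If $z$ were white, a $\mathsf{rank}$-play against $Q_{s'}$ would produce a complete trace from $o_s$. Its transition would be $e$, so by Lemma 5 its second counter would differ from $n'_1=n_2$. This contradicts Lemma 10. Thus $z$ is not white. By (θ2), every successor of an origin is white or black, so $z$ is black.

Since $a_e\in F(a_{e'})$, the point $y$ has a $\lambda_{a_e}$-successor. No successor of $y$ simulates $z$, so $z$ is all-black by Lemma 7(2).

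Let $z'$ be any all-black successor of $o_{s'}$. It is simulated by a successor of $y$, because $o_{s'}\preceq y$. Hence $z\not\preceq z'$, and Lemma 1(2) gives $\mathrm{rk}(z)>\mathrm{rk}(z')$.

Each link therefore gives an all-black successor of its first origin whose rank exceeds that of every all-black successor of its second origin. An infinite chain of links would give an infinite descending sequence in the ordinals with $\infty$ added. The run is thus well-founded. ∎

*Proof of Theorem 2.* The formula $A$ is computable from the machine, uses only atoms of $\Phi$, and does not nest $[b]$. By Lemmas 6 and 11, it is satisfiable exactly when the machine has a well-founded run. In that case it has a model with $\mathcal M=\mathcal M'$. Apply Lemma 4 and Proposition 2. ∎

**Corollary 1.** For finite non-empty $\Phi$, satisfiability in finite similarity models is $\Sigma^0_1$-complete. Hence the formulas valid in these models are not recursively enumerable either.

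*Proof.* Finite models can be enumerated and checked. For hardness, take a deterministic machine without printing transitions that simulates a given Turing machine and counts the simulated steps in counter 2. If the Turing machine halts, it repeats forever a transition that changes nothing.

If the Turing machine halts, the run has finitely many distinct steps. Take $\alpha_s=N+1$ in Lemma 6. All codes are eventually periodic, so the bisimulation contraction of the resulting model is finite. It still satisfies $A$.

Otherwise counter 2 takes infinitely many values. By Lemmas 10 and 11, $r$ has infinitely many successors in any model of $A$. ∎

## 6 A logic for similarity of transition systems

In process theory, observations are usually actions rather than atoms. Consider Hennessy–Milner logic without atoms, with boxes $[0]$ and $[1]$ for two actions. Add $[b]$ as in Definition 2, interpreted by the largest action-preserving simulation between two transition systems.

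**Corollary 2.** Satisfiability for this language is $\Sigma^1_2$-complete, and finite satisfiability is $\Sigma^0_1$-complete.

*Proof.* The upper bounds are proved as before. For the lower bounds let $\Phi=\{p\}$.

Given a transition system $\mathcal T$, form a Kripke model $K(\mathcal T)$ on the pairs $(x,i)$ with $i\in\{0,1\}$. Make $p$ true when $i=1$, and put $(x,i)\to(x',j)$ when $x\xrightarrow{j}x'$. Then $(x,i)\preceq(y,j)$ exactly when $i=j$ and $y$ simulates $x$ in the transition systems.

Define translations $B\mapsto B^i$ that commute with the connectives and $[b]$, with
$$p^0=\bot,\qquad p^1=\top,\qquad(\Box B)^i=[0]B^0\wedge[1]B^1.$$
By induction, $x\models B^i$ exactly when $(x,i)\models B$. A model of $A^0$ thus gives a model of $A$.

Conversely, turn the model $\mathcal M$ of Lemma 6 into a transition system $\mathcal T$, labelling an edge by $1$ if its target is black and by $0$ otherwise. Then $K(\mathcal T)$ consists of $\mathcal M$ and a twin of each point. The twin has the opposite label, the same successors and no predecessors.

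A white twin does not have successors of both colours, so it satisfies no $S_{T,a}$ or $C_Y$. A black twin has a white successor or no successors, so it satisfies (θ1). Thus every twin satisfies $\theta$ and none of the $S_{T,a}$. It follows that $w$ still satisfies $A$, and so $w\models A^0$ in $\mathcal T$.

Both constructions preserve finiteness, and the same argument applies to the contracted model of Corollary 1. ∎

## 7 Related work

The language, its two-sided semantics and the schemes other than MAX-R and MAX-B come from [1]. That paper proves completeness and PSPACE-completeness for an arbitrary bisimulation with harmony on all atoms. It also discusses simulations, refinements and restricted harmony. Our additional assumption is maximality.

Bisimulation quantifiers [5], refinement modal logic [6] and simulation modal logic [7] range over all suitably related pointed models. Here $[b]$ ranges over the related points of one given model, and this difference is essential to the reduction. A requirement $[b]\theta$ at an endpoint can restrict which right points exist, whereas a quantifier over all models has a fixed range.

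Modal logics can already be undecidable over first-order definable frame classes; see Hemaspaandra and Schnoor [8]. For recursively axiomatised classes, however, validity remains recursively enumerable. Theorem 2 goes beyond this because non-simulation is an inductive notion.

Three ideas in the reduction have precedents. Obtaining global constraints from a local formula is the purpose of the spy-point method of Blackburn and Seligman [9]. The $C_Y$-points, which make an incorrect move lose the simulation game, follow the defender's-forcing idea of Jančar and Srba [10]. Generating a computation by requiring a suitable successor for every trace is familiar from HyperLTL, in the undecidability proof of Finkbeiner and Hahn [11] and the $\Sigma^1_1$-completeness theorem of Fortin, Kuijer, Totzke and Zimmermann [12]. HyperLTL has trace variables and temporal operators for this purpose. Here the traces and their comparisons must be recovered from simulation, and the comparison of ordinal ranks supplies the second analytical quantifier.

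## 8 Conclusion

**Recap.** Over a finite non-empty set of observed atoms, the largest bisimulation and the largest refinement have decidable logics in $\mathcal L_{\Box[b]}$. Each is axiomatised by requiring maximality at points of finite rank. The logic of the largest simulation is $\Pi^1_2$-complete, already in one atom.

**Discussion.** Simulation and refinement are converse relations, so the two ends of this classification differ only in the direction of one modality. Looking down the simulation preorder, a formula cannot reach suitably chosen cycles placed deep in a model. Looking up from an endpoint, it reaches every point with the same label. Together with maximality, this is enough to express computations and the well-foundedness of their output.

**Open challenges.** Our reduction uses non-transitive frames, and it would be useful to know the complexity of similarity over transitive or multi-agent epistemic frames. The same question arises for simulation equivalence and for the nested simulation preorders, which lie between similarity and bisimilarity. We have also left the exact complexity of the two decidable logics undetermined.
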